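# Fractional Edge-Induced Vertex-Connectivity Forces Large Adaptive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samer and Szeider showed that hypertree decompositions are built from edge-induced vertex-cuts. Hence the edge-induced vertex-connectivity $\theta$ is a lower bound on hypertree-width. We prove that its fractional version $\theta^*$ also bounds the much smaller adaptive and submodular widths: both are at least $\theta^*/60$, whatever the size and rank of the hypergraph. We also prove that monotone circuits for constraint satisfaction on any fixed hypergraph need size $N^{\Omega(\theta^*)}$ in the worst case, where $N$ is the input length. As functions of $\theta^*$, the width bound and the exponent are optimal up to a constant factor. Examples show that using $\theta$ instead costs a factor $\Theta(\log r)$ in rank $r$, and that the analogous width bound for $s$-$t$-connectivity is false.

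## 1 Introduction

A constraint network is often solved by cutting it into pieces. The cost of a cut depends on how many constraints are needed to cover its variables. Samer and Szeider [13] formalized this measure by *edge-induced vertex-cuts*, and they wrote $\theta(H)$ for the minimum size of such a cut in a hypergraph $H$. Their Theorem 7 and Corollary 1 show that $\theta(H)$ is at most the hypertree-width of $H$. If edges may be used fractionally, the same argument shows that the resulting connectivity $\theta^*(H)$ is at most the fractional hypertree-width.

These bounds concern algorithms that fix one decomposition in advance. Marx [11,12] showed that choosing the decomposition according to the data is far more powerful. The corresponding measures, *adaptive width* $\mathrm{adw}$ and *submodular width* $\mathrm{subw}$, can stay bounded while fractional hypertree-width tends to infinity. Can these methods solve a network efficiently even if it has no small cut at all?

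We show that they cannot. Whenever $H$ has a vertex-cut,
$$\theta^*(H)/60\;\le\;\mathrm{adw}(H)\;\le\;\mathrm{subw}(H).$$
In fact, the neighborhood of some vertex has a fractional edge cover of weight at most $60\,\mathrm{adw}(H)$. We also show that monotone circuits for constraint satisfaction on $H$ need exponent $\Omega(\theta^*(H))$, whether or not they follow a decomposition. Neither result uses a complexity assumption.

The closest earlier result we know is due to Lanzinger [8] and builds on Korchemna et al. [7]. For adaptive width $w\ge2$, it bounds the fractional hypertree-width, and thus $\theta^*$, by $\mathcal O(w\log w)$ times a further factor. This factor is the logarithm of the independence number or the degeneracy of the incidence graph. By Marx's examples, no argument that passes through fractional hypertree-width can give a bound in $w$ alone.

For ordinary graphs, our width bound is easy. Moreover, Curticapean et al. [3] proved under the Exponential Time Hypothesis that average degree $d$ forces exponent $\Omega(d)$. The tools available for graphs are Mader's theorem on highly connected subgraphs [10] and Menger's theorem. Both fail for edge-induced cuts: the first by our Theorem 6, and the second by a logarithmic factor [7]. We replace them by an uncrossing inequality for fractional cuts, so that no cut ever has to be rounded.

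Section 2 fixes notation, and Section 3 reviews cuts and widths. In Section 4 we find a large set of vertices that are pairwise joined by large flows. Section 5 derives the lower bounds, Section 6 shows their limits, and Section 7 states two open questions.

## 2 Preliminaries

A *hypergraph* $H=(V,E)$ is finite and non-empty, and each of its vertices lies in an edge. Its *rank* is the maximum size of an edge. Two distinct vertices are *adjacent* if they share an edge, and $N[v]$ consists of $v$ and the vertices adjacent to it. A *path* is a sequence of distinct vertices in which consecutive ones are adjacent. We write $P^\circ$ for the set of inner vertices of a path $P$. The *induced subhypergraph* $H[X]$ has vertex set $X$ and the non-empty sets $e\cap X$ as edges. Logarithms written $\log$ are binary.

For $y:E\to\mathbb R_{\ge0}$ let $y[v]=\sum_{e\ni v}y(e)$. The *weight* of $y$ is $\sum_e y(e)$. For $X\subseteq V$, let $\rho^*(X)$ be the minimum weight of a function $y$ with $y[v]\ge1$ for all $v\in X$. Let $\rho(X)$ be the minimum number of edges covering $X$.

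For $\mu:V\to\mathbb R_{\ge0}$ let $\mu(X)=\sum_{v\in X}\mu(v)$. We call $\mu$ a *fractional independent set* if $\mu(e)\le1$ for all $e\in E$. By linear programming duality, $\rho^*(X)$ is the maximum of $\mu(X)$ over all such $\mu$.

A *tree decomposition* assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree.

## 3 Edge-Induced Vertex-Cuts and Width Measures

We begin with the cuts of [13] and their fractional variant.

**Definition 1 (Connectivity).** *Let $s,t$ be distinct and non-adjacent. An $s$-$t$-vertex-cut is a set $S\subseteq V\setminus\{s,t\}$ meeting every path from $s$ to $t$. Let $\theta_H(s,t)$ and $\theta^*_H(s,t)$ be the minima of $\rho(S)$ and $\rho^*(S)$ over these sets. Let $\theta(H)$ and $\theta^*(H)$ be the respective minima over all such pairs $s,t$. The* minimum cover degree *is $\delta^*(H)=\min_v\rho^*(N[v])$.*

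Statements about $\theta(H)$ or $\theta^*(H)$ assume that a non-adjacent pair exists. If $H$ has rank at most $r$, then
$$\frac{\theta(H)}{1+\ln r}\;\le\;\theta^*(H)\;\le\;\delta^*(H).\tag{1}$$
The first inequality is Lovász's bound $\rho\le(1+\ln r)\rho^*$ [9]. For the second, note that either $N[v]\setminus\{v\}$ is a vertex-cut, or $N[v]=V$ contains every vertex-cut.

**Definition 2 (Widths).** *For $b:2^V\to\mathbb R_{\ge0}$, the $b$-width of $H$ is the minimum, over all tree decompositions, of the largest value of $b$ on a bag.*

- *The generalized hypertree-width $\mathrm{ghw}(H)$ is the $\rho$-width.*
- *The fractional hypertree-width $\mathrm{fhw}(H)$ is the $\rho^*$-width.*
- *The adaptive width $\mathrm{adw}(H)$ is the supremum of the $\mu$-width over all fractional independent sets $\mu$.*
- *The submodular width $\mathrm{subw}(H)$ is the supremum of the $b$-width over all monotone submodular $b$ with $b(\emptyset)=0$ and $b(e)\le1$ for all $e\in E$.*

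It is known that $1\le\mathrm{adw}\le\mathrm{subw}\le\mathrm{fhw}\le\mathrm{ghw}$, and that $\mathrm{ghw}$ is at most the hypertree-width [6,12].

*Remark 1.* The proof of [13, Theorem 7] shows that two vertices sharing no bag are separated by a subset of a bag. Also, vertices that pairwise share a bag all lie in one bag. This gives two lower bounds.

- The *global bound* is $\mathrm{fhw}(H)\ge\theta^*(H)$.
- The *local bound* is $\mathrm{fhw}(H)\ge k$ whenever $H$ has $k$ pairwise non-adjacent vertices with $\theta_H^*(s,t)\ge k$ for any two of them.

Both also hold with $\mathrm{ghw}$ and $\theta$ in place of $\mathrm{fhw}$ and $\theta^*$.

*Example 1.* Consider $K_{k,k}$ with $k\ge2$. Every vertex-cut contains a whole side, and a perfect matching covers all vertices. Hence $\theta=\theta^*=\mathrm{fhw}=\mathrm{ghw}=k$. A fractional independent set gives one side weight at most $k/2$. Bags consisting of this side and one further vertex show that $\mathrm{adw}\le k/2+1$.

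## 4 Flow-Connected Sets

Each cut has a fractional independent set that witnesses its cost. To bound adaptive width, we need one such function that works against all decompositions. We will obtain it from flows.

**Definition 3 (Flow-Connected).** *Let $k>0$ be real. Vertices $s,t$ are $k$-flow-connected if there is a random path $P$ from $s$ to $t$ with $\mathbb E\,|P^\circ\cap e|\le1/k$ for every edge $e$. A set is $k$-flow-connected if any two of its vertices are.*

Equal or adjacent vertices are $k$-flow-connected for every $k$. The dual objects are the following.

**Definition 4 (Potential).** *A potential is a function $f:E\to[0,1]$. Let $f^-(v)$ and $f^+(v)$ be its minimum and maximum over the edges containing $v$. A function $y:E\to\mathbb R_{\ge0}$* pays for *$f$ if $f^+(v)-f^-(v)\le y[v]$ for all $v\in V$. The* cost *$\|f\|$ is the minimum weight of such a function.*

The first lemma uses standard distance labels, as in [7].

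**Lemma 1.** *If $s$ and $t$ are not $k$-flow-connected, there is a potential $g$ with $\|g\|\le k$, $g^-(s)=1$, and $g^+(t)=0$.*

*Proof.* Consider the linear program with a variable $F(P)\ge0$ for each path $P$ from $s$ to $t$. It maximizes $\sum_PF(P)$ subject to $\sum_PF(P)\,|P^\circ\cap e|\le1$ for all $e\in E$. Its optimum is less than $k$, since otherwise normalizing $F$ would give a random path as in Definition 3. By duality, there is $y\ge0$ of weight less than $k$ such that every path $P$ from $s$ to $t$ satisfies
$$\sum_{v\in P^\circ}y[v]=\sum_e y(e)\,|P^\circ\cap e|\ge1 .$$

Give $s$ and $t$ length $0$, and give each other vertex $v$ length $y[v]$. Let $D(v)$ be the minimum total length of the vertices of a path from $t$ to $v$, or $\infty$ if there is none. Put
$$g(e)=\min\bigl(1,\min_{u\in e}D(u)\bigr).$$
Since $D(t)=0$, we have $g^+(t)=0$. Every $u\in N[s]$ satisfies $D(u)\ge D(s)\ge1$, so $g^-(s)=1$. Finally, let $v\in e\cap e'$. Then $D(v)\le D(u)+y[v]$ for all $u\in e'$. Hence $g(e)\le\min(1,D(v))\le g(e')+y[v]$, and $y$ pays for $g$. □

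Next we split one potential along another. The cost of the first is shared between the two parts, and only the cost of the second is paid twice.

**Lemma 2.** *All potentials $f,g$ satisfy $\|fg\|+\|f(1-g)\|\le\|f\|+2\|g\|$, where products are taken pointwise.*

*Proof.* Let $y$ and $z$ be functions of minimum weight paying for $f$ and $g$. At every vertex $v$,
$$
\begin{aligned}
(fg)^+(v)-(fg)^-(v)&\le f^+(v)g^+(v)-f^-(v)g^-(v)\\
&=g^-(v)\bigl(f^+(v)-f^-(v)\bigr)+f^+(v)\bigl(g^+(v)-g^-(v)\bigr)\\
&\le g^-(v)\,y[v]+z[v]\\
&\le (gy+z)[v].
\end{aligned}
$$
Thus $gy+z$ pays for $fg$. Since $z$ also pays for $1-g$, the function $(1-g)y+z$ pays for $f(1-g)$. These two functions add up to $y+2z$. □

We can now prove our main structural result. It is a hypergraph counterpart of the fact that graphs of large minimum degree contain large inseparable vertex sets [2,10]. The idea of keeping the side that inherits at most half of the old boundary is familiar from constructions of decompositions, for example in [6].

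**Theorem 1.** *For every hypergraph $H$ and every $k>0$, there are a vertex $v$ and a $k$-flow-connected set $U\subseteq N[v]$ such that $\rho^*(N[v]\setminus U)\le16k$.*

*Proof.* Call a potential $f$ *admissible* if $\|f\|\le4k$ and $f^-(v)=1$ for some vertex $v$. The constant potential $1$ is admissible. Choose an admissible $f$ that is non-zero on as few edges as possible, and choose $v$ with $f^-(v)=1$. Let
$$U=\{u\in N[v]\mid f^-(u)\ge3/4\}.$$

Each $u\in N[v]\setminus U$ shares an edge with $v$, so $f^+(u)=1$ and $f^+(u)-f^-(u)>1/4$. Hence, if $y$ pays for $f$, then $4y$ covers $N[v]\setminus U$. This gives $\rho^*(N[v]\setminus U)\le16k$.

Suppose that $s,t\in U$ are not $k$-flow-connected, and take $g$ from Lemma 1. By Lemma 2, one of $fg$ and $f(1-g)$ has cost at most $3k$. After exchanging $s$ with $t$ and $g$ with $1-g$ if necessary, we have $\|fg\|\le3k$. Define
$$f'=\min\bigl(1,\tfrac43fg\bigr).$$
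Truncation does not increase differences, so $\|f'\|\le4k$. On the edges containing $s$ we have $f\ge3/4$ and $g=1$, and therefore $f'=1$. Thus $f'$ is admissible.

However, $f'$ vanishes wherever $f$ does. It also vanishes on the edges containing $t$, where $f\ge3/4$. This contradicts the choice of $f$. □

Taking $k=\delta^*(H)/20$ and using the subadditivity of $\rho^*$, we obtain the form needed below.

**Corollary 1.** *Let $d=\delta^*(H)$. Then $H$ has a $(d/20)$-flow-connected set $U$ with $\rho^*(U)\ge d/5$.*

## 5 Lower Bounds from Edge-Induced Vertex-Cuts

We first turn a flow-connected set into a single fractional independent set. Flows are used for this purpose in [12] as well.

**Lemma 3.** *If $U$ is $k$-flow-connected and $\rho^*(U)\ge\ell>0$, then $\mathrm{adw}(H)\ge(4/\ell+2/k)^{-1}$.*

*Proof.* Normalize a maximum fractional independent set supported on $U$. This gives a probability distribution $\pi$ on $U$ with $\pi(e)\le1/\ell$ for all edges $e$. Choose $s$ and $t$ independently from $\pi$, and then choose a path $P$ from $s$ to $t$ as in Definition 3. For every edge $e$,
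$$\mathbb E\,|P\cap e|\le c:=2/\ell+1/k .$$
Hence $\mu(v)=\Pr[v\in P]/c$ is a fractional independent set.

Consider any tree decomposition. Place the weight $\pi(v)$ of each vertex on one node whose bag contains $v$, and let $B$ be the bag of a weighted centroid of the tree. Then every component of $H[V\setminus B]$ has $\pi$-weight at most $1/2$. The path $P$ can avoid $B$ only if $s$ and $t$ lie in the same component. This has probability at most $1/2$. Therefore $\mu(B)\ge\Pr[P\cap B\ne\emptyset]/c\ge1/(2c)$. □

**Theorem 2.** *Every hypergraph $H$ satisfies $\mathrm{adw}(H)\ge\delta^*(H)/60$. In particular, $\mathrm{adw}(H)\ge\theta^*(H)/60$ whenever $\theta^*(H)$ is defined.*

*Proof.* Apply Lemma 3 to the set of Corollary 1. Here $4/\ell+2/k=20/d+40/d$. The second claim follows from (1). □

By Example 1, the constant $60$ cannot be replaced by a number below $2$.

**Corollary 2.** *The vertices of every hypergraph $H$ can be ordered so that each vertex together with its later neighbors has a fractional edge cover of weight at most $60\,\mathrm{adw}(H)$.*

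*Proof.* Passing to $H[X]$ does not increase adaptive width and does not change $\rho^*$ on subsets of $X$. So we may repeatedly remove a vertex attaining $\delta^*$ and apply Theorem 2. □

Lanzinger [8, Theorem 1.4] proved that constraint satisfaction, parameterized by the hypergraph, is W[1]-hard on every recursively enumerable class of unbounded submodular width. By Theorem 2, this includes every recursively enumerable class on which $\theta^*$ is unbounded.

### 5.1 Monotone Circuits

Give each vertex $v$ a finite non-empty domain $D_v$. The monotone Boolean function $\mathrm{CSP}_{H,D}$ has one input for each edge $e$ and each tuple in $\prod_{v\in e}D_v$. This input says whether the tuple is allowed. The function is $1$ if some assignment to $V$ is allowed on every edge. Let $N$ be the number of inputs.

A *monotone circuit* uses binary AND and OR gates, and its *size* counts gates and inputs. For $N\ge2$, the function $\mu(v)=\log|D_v|/\log N$ is a fractional independent set. Hence dynamic programming over a tree decomposition, as in [11], gives monotone circuits of size $\mathcal O_H(N^{\mathrm{adw}(H)})$.

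For the lower bound we need a known hard function. Let $F$ be a 3-CNF formula on the variables $[n]=\{1,\dots,n\}$. The function $\mathrm{SAT}_{F,m}$ has one input for each clause $C$ and each assignment of values in $[m]$ to the variables of $C$. It is $1$ if some $x\in[m]^n$ is allowed on every clause.

**Lemma 4 ([1,4,5]).** *There is $\beta>0$ with the following property. For infinitely many $n$, there are an integer $m\ge n$ and a 3-CNF formula $F$ with $n$ variables and at most $3n$ clauses such that monotone circuits for $\mathrm{SAT}_{F,m}$ have size at least $m^{\beta n}$.*

*Proof.* Unsatisfiable Tseitin formulas on cubic expanders have $n$ variables and $8n/3$ clauses, and they require resolution width $\Omega(n)$ [1].

The lifting theorem of Garg et al. [4] states the following for $m=n^\Delta$, where $\Delta$ is a sufficiently large constant. Suppose that Alice holds $x\in[m]^n$, Bob holds $y:[n]\times[m]\to\{0,1\}$, and they must find a clause of $F$ falsified by the assignment $i\mapsto y(i,x_i)$. If $F$ requires resolution width $w$, every rectangle-dag (dag-like protocol) for this task has size $n^{\Omega(w)}$.

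A monotone circuit yields a rectangle-dag of the same size for finding an input position that is $1$ in Alice's yes-instance and $0$ in Bob's no-instance (see [4]). As in [5], Alice allows exactly the restrictions of $x$. Bob allows a tuple $a$ for $C$ exactly if the values $y(i,a_i)$ satisfy $C$. His instance is a no-instance because $F$ is unsatisfiable. The position found names a falsified clause, so the circuit has size $n^{\Omega(n)}=m^{\Omega(n)}$. □

We embed this function into $H$, following the routing method of [3,12].

**Theorem 3.** *There is an absolute constant $\alpha>0$ with the following property. For every hypergraph $H$ there are domains $D$, with $N$ arbitrarily large, such that every monotone circuit for $\mathrm{CSP}_{H,D}$ has size at least $N^{\alpha\delta^*(H)}$. This is at least $N^{\alpha\theta^*(H)}$ whenever $\theta^*(H)$ is defined.*

*Proof.* Let $d=\delta^*(H)$, and take $U$ from Corollary 1. As in Lemma 3, there is a probability distribution $\pi$ on $U$ with $\pi(e)\le5/d$ for all edges $e$. Take $F,n,m$ from Lemma 4, with $n$ large in terms of $H$.

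Place each variable $i$ at a vertex $\varphi(i)\in U$ and each clause $C$ at a vertex $\psi(C)\in U$. Do this so that each $u$ receives at most $n\pi(u)+1$ variables and at most $3n\pi(u)+1$ clauses.

Each occurrence of a variable $i$ in a clause $C$ requests a path from $\varphi(i)$ to $\psi(C)$. There are at most $9n$ requests. Suppose that $R$ of them go from $s$ to $t$. We distribute them over the paths from $s$ to $t$ so that a path having probability $p$ in Definition 3 receives at most $pR+1$ requests.

Let $B_i$ consist of $\varphi(i)$ and the vertices of all paths chosen for $i$. This set is connected. Let $X_v=\{i\mid v\in B_i\}$. Then $X_{\psi(C)}$ contains all variables of $C$. Counting placed variables, ends of paths at clauses, and inner vertices separately, we get for every edge $e$
$$\sum_{v\in e}|X_v|\le n\cdot\frac5d+9n\cdot\frac5d+9n\cdot\frac{20}d+\mathcal O_H(1)=\frac{230n}d+\mathcal O_H(1).$$
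Put $D_v=[m]^{X_v}$. For large $n$ we have $m\le N\le m^{231n/d}$.

Consider a monotone circuit of size $S$ for $\mathrm{CSP}_{H,D}$. The function depends on all of its inputs, so $S\ge N$. We substitute for the input belonging to an edge $e$ and a tuple $(a_v)_{v\in e}$ as follows.

- If two of the $a_v$ disagree on a common variable, we substitute $0$.
- Otherwise we substitute a conjunction over all clauses $C$ with $\psi(C)\in e$. Its term for $C$ is the input of $\mathrm{SAT}_{F,m}$ given by $C$ and the restriction of $a_{\psi(C)}$. An empty conjunction is $1$.

Since each $B_i$ is connected, a family $(a_v)_{v\in V}$ has no disagreement within an edge exactly if it consists of the restrictions of one $x\in[m]^n$. All conjunctions then hold exactly if $x$ is allowed on every clause. So the new circuit computes $\mathrm{SAT}_{F,m}$.

After eliminating constants, its size is at most $S+3nN+3nm^3\le7nm^3S$. For large $n$, Lemma 4 gives $S\ge m^{\beta n/2}\ge N^{\beta d/462}$. □

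The exponent is optimal up to a constant factor as a function of $\theta^*$, again by Example 1.

## 6 Limits of the Lower Bounds

This section gives three examples. The first shows that the rank must enter if Theorems 2 and 3 are stated for the integral connectivity $\theta$.

**Theorem 4.** *Let $r\ge2$ and $k\ge1$. Every hypergraph of rank at most $r$ with $\theta(H)\ge k$ satisfies $\mathrm{adw}(H)\ge k/(60(1+\ln r))$. Some such hypergraph satisfies $\mathrm{fhw}(H)\le4k/\log r+4$.*

*Proof.* The first claim follows from (1) and Theorem 2. For the second we use the standard integrality gap example for set cover. Let $q=\lfloor\log r\rfloor+1$ and $p=\lceil2k/q\rceil$. Let $W$ consist of $p$ disjoint copies of $\mathbb F_2^q\setminus\{0\}$. In each copy, take the *large* edge $\{x\mid\langle a,x\rangle=1\}$ for every $a\ne0$. It has $2^{q-1}\le r$ vertices. Add two vertices $s,t$, and add every pair of vertices except $\{s,t\}$ as an edge.

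The only vertex-cut is $W$. Any $j\le q$ large edges of one copy leave at least $2^{q-j}-1\ge q-j$ of its vertices uncovered. Every other edge covers at most two vertices. Hence $\theta(H)\ge pq/2\ge k$.

On the other hand, weight $2^{1-q}$ on each large edge covers $W$. So $\mathrm{fhw}(H)\le\rho^*(V)\le2p+2\le4k/\log r+4$. □

The second example shows that the local bound of Remark 1 does not extend to submodular width. We use hypergraphs of the kind introduced by Marx [11] to separate adaptive width from fractional hypertree-width. That such hypergraphs have bounded submodular width follows from [11,12], but we include a direct proof.

**Theorem 5.** *For every integer $k\ge2$ there is a hypergraph $H$ with fewer than $2^{6k+1}$ vertices and $\mathrm{subw}(H)\le27$ that has $k$ pairwise non-adjacent vertices, any two of which satisfy $\theta_H^*(s,t)\ge k$.*

*Proof.* Let $L=6k$. The vertices are the nodes $(l,j)$ of a complete binary tree, where $0\le l\le L$ is the level and $0\le j<2^l$. The parent of $(l,j)$ is $(l-1,\lfloor j/2\rfloor)$. The *long* edges are the root-to-leaf paths. The *short* edges are the pairs $\{(l,j),(l,j')\}$ with $1\le|j-j'|\le3$.

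*(i) Connectivity.* The vertices $(2k,4j)$ with $0\le j<k$ are pairwise non-adjacent. Let $s,t$ be two of them, and let $S$ be an $s$-$t$-vertex-cut. An antichain of the tree meets each edge in at most two vertices. So it suffices to find an antichain of size $2k$ in $S$.

If $S$ contains all descendants of $s$, or all descendants of $t$, on some level $l>4k$, we are done. Otherwise, on each such level, both $s$ and $t$ have a neighbor outside $S$. These neighbors are not connected by short edges outside $S$. Hence $S$ contains three consecutive vertices of the level, and two of them are siblings.

The subtree formed by $S$ and its ancestors therefore has at least $2k$ nodes with two children. Its leaves form an antichain in $S$ of size greater than $2k$.

*(ii) Width.* Let $b$ be as in the definition of $\mathrm{subw}$. Let $A(v)$ consist of $v$ and its ancestors, and put $\mu(v)=b(A(v))-b(A(v)\setminus\{v\})\ge0$. Each long edge has $\mu$-weight at most $1$. If $Y$ is closed under ancestors, then adding its vertices from the top down and using submodularity gives $b(Y)\le\mu(Y)$.

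For a real number $a$ write $a_l=\lfloor2^la\rfloor$. Let $Z_i(a)$ consist of the vertices $(l,j)$ with $l\ge i$ and $|j-a_l|\le1$, together with their ancestors. Taking ancestors adds nothing on the levels $l\ge i$. For $-1\le a<c\le2$ let
$$R(a,c)=\{(l,j)\in V\mid a_l+2\le j\le c_l-2\}.$$
This set is closed under descendants. The difference $c_l-a_l$ is non-decreasing in $l$. Let $i=i(a,c)$ be the largest index with $c_i-a_i\le3$. Then $R=R(a,c)$ lies on levels greater than $i$.

The set $N(R)$ of neighbors of $R$ outside $R$ satisfies
$$N(R)\subseteq Z_i(a)\cup Z_i(c).\tag{2}$$
Indeed, a vertex $(l,j)\in N(R)$ with $l\ge i$ has $a_l-1\le j\le c_l+1$. As it is not in $R$, the index $j$ is within $1$ of $a_l$ or $c_l$. A vertex of $N(R)$ on a smaller level is an ancestor of a vertex of $N(R)$ on level $i$.

Call $(a,c)$ *good* if $\mu(Z_i(a))\le9$ and $\mu(Z_i(c))\le9$. We claim that for a good pair, $H[R\cup N(R)]$ has a tree decomposition with $b\le27$ on every bag and with $N(R)$ in the root bag. We use induction on $c_L-a_L$. The case $R=\emptyset$ is trivial, so assume $R\neq\emptyset$ and thus $i<L$.

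Since $c_{i+1}-a_{i+1}\ge4$, we have $c_i-a_i\ge2$. Choose $x$ uniformly from the interval of reals with $x_i=a_i+1$. Then $a_L<x_L<c_L$.

Let $W$ be the set of at most three vertices of $Z_i(x)$ on level $i$. It does not depend on $x$. Every other vertex of $Z_i(x)$ is an ancestor or a descendant of some $w\in W$. A descendant on level $l$ lies in $Z_i(x)$ with probability at most $3\cdot2^{i-l}$. A uniformly random long edge through $w$ contains that descendant with probability $2^{i-l}$, and it always contains $A(w)$. Hence $\mathbb E\,\mu(Z_i(x))\le3|W|\le9$. Fix $x$ with $\mu(Z_i(x))\le9$.

Both $i(a,x)$ and $i(x,c)$ are at least $i$, and the sets $Z_i$ shrink as $i$ grows. So $(a,x)$ and $(x,c)$ are good. The sets $R(a,x)$ and $R(x,c)$ partition $R\setminus Z_i(x)$. No short edge meets both, and neither does a long edge, since they are disjoint and closed under descendants.

We may therefore attach their decompositions to the new root bag $N(R)\cup(R\cap Z_i(x))$. By (2), this bag lies in the ancestor-closed set $Z_i(a)\cup Z_i(x)\cup Z_i(c)$. Its $b$-value is thus at most $27$, which proves the claim.

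Finally, the pair $(-1,2)$ is good, since $Z_0(-1)$ contains only the root and $Z_0(2)$ is empty. The set $R(-1,2)$ consists of all vertices except the root, so the claim gives a decomposition of $H$. □

Table 1 collects the resulting picture. It follows from Remark 1, Example 1, and Theorems 2, 4, and 5.

| Assumption on $H$ | ghw | fhw | subw and adw |
|---|:---:|:---:|:---:|
| $\theta^*(H)\ge k$ | $k$ | $k$ | $\Theta(k)$ |
| $\theta(H)\ge k$ and rank at most $r$ | $k$ | $\Theta(1+k/\log r)$ | $\Theta(1+k/\log r)$ |
| $k$ pairwise non-adjacent vertices with all $\theta_H^*(s,t)\ge k$ | $k$ | $k$ | $\Theta(1)$ |

**Table 1.** The least possible width under each assumption, for integers $k,r\ge2$

The last example shows that Theorem 1 cannot be strengthened to give a highly connected induced subhypergraph, as Mader's theorem does for graphs.

**Theorem 6.** *For every positive integer $d$ there is a hypergraph $H$ with $\delta^*(H)\ge d$ such that $\theta(H[X])\le2$ whenever $\theta(H[X])$ is defined.*

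*Proof.* Let $H_0$ have one vertex and one edge. To build $H_i$, take $d$ disjoint copies of $H_{i-1}$ and a new edge $K$ with one new vertex $u'$ for each $u\in V(H_{i-1})$. Join $u'$ to each of the $d$ copies of $u$ by an edge of size two. Let $H=H_d$.

A vertex introduced in a set $K$ has $d$ pairwise non-adjacent neighbors, one in each copy. Any other vertex $v$ acquires a neighbor $v_i$ in each step $i$. The only neighbor of $v_i$ in the copy of $H_{i-1}$ containing $v$ is $v$ itself. So $v_1,\dots,v_d$ are pairwise non-adjacent. Hence $\delta^*(H)\ge d$.

We prove the second property for $X\subseteq V(H_i)$ by induction on $i$. It is vacuous for $i=0$. If $X$ lies within one copy, we use induction. If $X$ meets two copies, then $K\cap X$ is a vertex-cut covered by at most one edge. Otherwise $X$ meets at most one copy and contains some $u'\in K$. Then two edges cover $N[u']\cap X$. As in the proof of (1), this set contains a vertex-cut of $H[X]$. □

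## 7 Conclusion

In its fractional form, the global connectivity bound of Samer and Szeider extends to adaptive width, to submodular width, and to the exponent of monotone circuits. Only a constant factor is lost. The integral form loses a factor logarithmic in the rank, and the local bound does not extend at all.

Two questions remain open. The least constant $C$ with $\theta^*\le C\cdot\mathrm{adw}$ lies between $2$ and $60$, and we do not know its value. We also do not know whether Theorem 3 holds with an explicit constant of comparable size.
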